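# The Convergence Time of Multidimensional Heterogeneous Bounded Confidence Dynamics with Random Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, the worst-case convergence time of heterogeneous bounded confidence (BC) dynamics under two standard kinds of random interaction. The $n$ opinions lie in a unit ball of any dimension, and the confidence bounds are arbitrary numbers not smaller than a fixed $r\le 1/4$. If every agent contacts every other agent independently with probability $p\le1/2$ at each step, the worst-case expected time until the final clusters form is $\exp(\Theta(np+\log(1/p)))$. It is therefore polynomial in $n$ exactly when $n^{-O(1)}\le p\le O(\log n/n)$, and exponential for constant $p$. If every agent instead draws $k\le\sqrt n$ contacts uniformly with replacement, the time is $n^{\Theta(k)}$. The implied constants depend only on $r$, and the same time scales govern mean-square convergence. The earlier estimate for this model gives a time scale of $\exp(\Omega(n^3))$.

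## 1 Introduction

In BC models an agent is influenced only by opinions close to its own. The two basic examples are the Hegselmann–Krause (HK) model, in which all agents simultaneously average the opinions they accept (Hegselmann and Krause, 2002), and the Deffuant–Weisbuch (DW) model, in which one random pair meets at a time (Deffuant et al., 2000). The limit of such a model predicts the behavior of a large population only if it is approached in a reasonable time.

When all confidence bounds are equal, polynomial time bounds are known in every dimension, for both synchronous and asynchronous updates (Bhattacharyya et al., 2013; Etesami and Başar, 2015; Martinsson, 2016; Berenbrink et al., 2022). These results rely on influence being mutual, which fails for unequal bounds. Indeed, the heterogeneous HK model need not converge at all (Etesami and Touri, 2026). The heterogeneous DW model converges almost surely (Chen et al., 2020, 2024), but those proofs give no bound that is polynomial in the number of agents.

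Random interactions offer an intermediate setting. Fotakis et al. (2016) proved convergence of a homogeneous HK model with randomly sampled contacts. Cheng et al. (2024) introduced the heterogeneous *random interaction bounded confidence* (RIBC) system, and proved that it converges whenever every directed interaction graph has probability at least $\delta>0$ at each step. Their proof waits for a prescribed sequence of order $n$ graphs. Since $\delta\le2^{-n(n-1)}$, the resulting mean-square estimate takes effect only after $\exp(\Omega(n^3))$ steps. They ask which interaction probability gives the fastest convergence, and what happens when each agent has a limited number of contacts.

This paper answers both questions for the worst-case time, up to constant factors in the exponent and for a fixed lower bound on the confidence bounds. Under sparse Erdős–Rényi interactions, such as $p=1/n$, the RIBC system converges in polynomial time, uniformly in the dimension. Further interaction is harmful: the worst-case time grows exponentially with the mean number $np$ of contacts, and it stops being polynomial once $np/\log n\to\infty$. With $k\le\sqrt n$ contacts drawn with replacement, the degree of the polynomial is proportional to $k$. The upper bounds come from a general theorem for interactions that are balanced in expectation. In that theorem the probability $\delta$ of an entire graph is replaced by the probability that two given agents meet in private.

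Section 2 states the model and the results, and Section 3 proves them. Section 4 lists the questions that remain.

## 2 The model and main results

### 2.1 Preliminaries and assumptions

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge3$, and fix $r\in(0,1/4]$. Agent $i$ has a confidence bound $r_i\ge r$ and an opinion $x_i(t)\in\mathbb R^d$, with Euclidean norm $\|x_i(0)\|\le1$. The letters $c,C$ denote positive absolute constants whose values may change from line to line. We write
$$K_r:=r^{-2}\log(1/r).$$

At time $t=0,1,\dots$ a random set $\mathcal E_t$ of directed edges is drawn. The agents that $i$ *contacts* and those that it *accepts* are, respectively,
$$S_i(t):=\{i\}\cup\{j:(i,j)\in\mathcal E_t\},\qquad A_i(t):=\{j\in S_i(t):\|x_i(t)-x_j(t)\|\le r_i\}.$$
The RIBC system is
$$x_i(t+1)=\frac1{|A_i(t)|}\sum_{j\in A_i(t)}x_j(t).\tag{1}$$

Let $\mathcal F_t$ be generated by $\mathcal E_0,\dots,\mathcal E_{t-1}$. Two agents $i\ne j$ *meet privately* at time $t$ if $S_i(t)=S_j(t)=\{i,j\}$. This event places no restriction on the contacts of the other agents. We use the following conditions, each required for all $t$, with a parameter $\gamma>0$.

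**(A1) Balance.** For all $G\subseteq\mathcal V$ and $j\in G$,
$$\sum_{i\in G}\mathbb E\left[\frac{\mathbf 1\{j\in S_i(t)\}}{|S_i(t)\cap G|}\,\middle|\,\mathcal F_t\right]=1.$$

**(A2) Private meetings.** Given $\mathcal F_t$, any two agents meet privately at time $t$ with probability at least $\gamma$.

**(A3) Independent contacts.** The sets $S_i(t)$ are independent over $i$ and $t$, and $\mathbb P(S_i(t)=\{i,j\})\ge\sqrt\gamma$ for all $i,j$, including $j=i$.

Condition (A3) implies (A2). Condition (A2) implies $\gamma\le1/(n-1)$, and hence
$$\gamma\le1/2,\qquad n\le\gamma^{-2}.\tag{2}$$

Condition (A1) says that a certain row-stochastic matrix is doubly stochastic. It holds whenever the conditional law of $\mathcal E_t$ is invariant under relabeling the agents, because that matrix is then symmetric. It concerns the contacts only. The actual influence weights in (1) are in general not balanced.

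**Example 1 (Erdős–Rényi interactions).** All directed edges are present independently, at all times, with probability $p\in(0,1)$. Then (A1) and (A3) hold with $\sqrt\gamma=p(1-p)^{n-1}$.

**Example 2 (At most $k$ contacts).** At each step every agent independently makes $k$ uniform draws from $\mathcal V$, with replacement, and contacts the agents drawn. Then (A1) and (A3) hold with $\sqrt\gamma=n^{-k}$.

**Example 3 (DW interactions).** One uniformly chosen pair meets privately, and there are no other edges. This is the heterogeneous DW model with weighting factor $1/2$. Conditions (A1) and (A2) hold with $\gamma=1/\binom n2$.

### 2.2 Convergence time and main results

Two agents $i,j$ are *linked* at time $t$ if $\|x_i(t)-x_j(t)\|\le\max\{r_i,r_j\}$. Let $\ell(t)$ be the largest distance between linked agents, or $0$ if there is no link. As in Berenbrink et al. (2022), the state is *$\varepsilon$-stable* if $\ell(t)\le\varepsilon$.

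An $\varepsilon$-stable state may still change drastically later, so we also use a permanent notion. The state is *settled* if $\mathcal V$ can be partitioned into clusters such that:

- the opinions in each cluster have diameter at most $r$;
- for any two clusters $G\neq G'$, the convex hulls of their opinions are at distance greater than $\max_{i\in G\cup G'}r_i$.

From then on the hulls can only shrink. The state therefore stays settled with the same clusters, and no link ever appears or disappears. Let $\tau$ be the first settled time. For given $n,d,r$ and a given interaction law, define
$$T:=\sup\mathbb E\tau,$$
where the supremum is over all initial opinions in the unit ball and all confidence bounds $r_i\ge r$.

**Theorem 1 (Convergence time of the RIBC system).** *There are absolute constants $c,C,n_0$ such that the following hold for all $n\ge n_0$, $d\ge1$ and $r\in(0,1/4]$.*

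*(i) In Example 1, let $p\in(0,1)$ and $\mu:=n\log\frac1{1-p}$. Then*
$$c\Big[(\mu+\log n)\log\frac1r+\log\frac1p\Big]\le\log T\le CK_r\Big[\mu+\log\frac1p\Big].$$

*(ii) In Example 2, let $1\le k\le\sqrt n$. Then*
$$c\,k\log n\,\log\frac1r\le\log T\le CK_r\,k\log n.$$

We always have $\mu\ge np$, and $\mu\le2np$ when $p\le1/2$. This gives the following consequence.

**Corollary 2 (Fast and slow interaction probabilities).** *Fix $r\in(0,1/4]$ and let $n\to\infty$ in Example 1. Then $T$ is polynomially bounded if and only if $n^{-O(1)}\le p\le O(\log n/n)$. In particular, every probability that performs at least as well as $p=1/n$ lies in this range. For constant $p\in(0,1)$ we have $T=e^{\Theta(n)}$.*

The upper bounds are special cases of the next result.

**Theorem 3 (Convergence rate under balanced interactions).** *There is an absolute constant $C$ such that, with $M:=\gamma^{-CK_r}$, the following hold for all $n\ge3$, all $d\ge1$, all bounds $r_i\ge r$ and all initial opinions in the unit ball.*

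*(i) Under (A1) and (A2), $x(t)$ converges almost surely to a limit $x^*$, and*
$$\mathbb E\,\#\{t:\ell(t)>\varepsilon\}\le M\log(2/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

*(ii) Under (A1) and (A3), $\mathbb E\tau\le M$ and*
$$\sum_{i=1}^n\mathbb E\|x_i(t)-x_i^*\|^2\le8n\,e^{-t/M}\qquad\text{for all }t\ge0.$$
*Moreover, almost surely $x_i^*=x_j^*$ or $\|x_i^*-x_j^*\|>\max\{r_i,r_j\}$ for all $i,j$.*

Applying part (i) to Example 3 gives a further polynomial bound.

**Corollary 4 (Heterogeneous DW model).** *Consider the DW model with weighting factor $1/2$, bounds $r_i\ge r$, and opinions in a unit ball of any dimension. For $\varepsilon\in(0,1]$, the expected number of steps at which the state is not $\varepsilon$-stable is at most $n^{CK_r}\log(2/\varepsilon)$.*

**Remark 5.** We do not claim that the opinions in a cluster become exactly equal in polynomial time. In Example 1 they do so at the latest when $\mathcal E_t$ is complete for some $t\ge\tau$. The expected time to exact convergence is thus at most $M+p^{-n(n-1)}$.

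**Remark 6.** Balance alone does not give convergence. Let each agent contact exactly $k$ distinct others, chosen uniformly, where $2\le k\le n-2$. Place $n-1$ agents with bound $r$ at distinct points of the unit circle, and one agent with bound $2$ at the origin. The last agent always averages at least two distinct points of the circle, so it stays a fixed distance away from the circle. If $r$ is small enough, nobody else ever moves, and the last agent almost surely fluctuates forever.

## 3 Proof of main results

A polynomial bound cannot afford to prescribe the contacts of all agents, even for one step. We prescribe the contacts of only two agents at a time, and control the rest of the population with supermartingales. The proof has five parts.

- Lemma 7 treats a group whose members all accept one another.
- Lemma 8 is the main step. It bounds how often long links occur near the boundary of a ball that contains the opinions.
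- Lemma 9 removes spherical shells one after another, and so bounds how often long links occur anywhere.
- Lemma 10 shows that two clusters cannot stay on the verge of being linked for long.
- Lemma 11 provides the lower bounds.

Several ingredients have precedents. Following an extreme agent is a standard device for the homogeneous HK model (Bhattacharyya et al., 2013). Balance in conditional expectation was used for state-dependent averaging by Touri and Langbort (2014). Letting an open-minded agent approach another through repeated meetings is a step in the control algorithms of Chen et al. (2020) and Cheng et al. (2024).

### 3.1 Averaging inside a group

Let $(y_l)_{l\in A}$ be points with mean $\bar y$, and let $f(y)$ be $\|y\|^2$ plus an affine function. For all $i,j\in A$,
$$\frac1{|A|}\sum_{l\in A}f(y_l)-f(\bar y)=\frac1{|A|}\sum_{l\in A}\|y_l-\bar y\|^2\ge\frac{\|y_i-y_j\|^2}{2|A|}.\tag{3}$$

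The *free dynamics* of a set $G\subseteq\mathcal V$ is the linear system in which $y_i(t+1)$, for $i\in G$, is the mean of $y_j(t)$ over $j\in S_i(t)\cap G$. The following is the usual variance estimate for gossip algorithms (cf. Boyd et al., 2006).

**Lemma 7.** *Under (A1) and (A2), the diameter $D(t)$ of the free dynamics satisfies $\mathbb E D(t)^2\le n e^{-\gamma t}D(0)^2$.*

**Proof.** We may assume $|G|\ge2$. Let $\bar y(t)$ be the mean over $G$, and let $V(t)=\sum_{i\in G}\|y_i(t)-\bar y(t)\|^2$. Then $V(t+1)\le\sum_{i\in G}\|y_i(t+1)-\bar y(t)\|^2$. Apply (3) with $f(y)=\|y-\bar y(t)\|^2$ to each set $S_i(t)\cap G$. By (A1) and (A2),
$$\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)-\frac\gamma4\sum_{i,j\in G}\|y_i(t)-y_j(t)\|^2=\Big(1-\frac{\gamma|G|}2\Big)V(t)\le e^{-\gamma}V(t).$$
The lemma follows because $D^2\le2V\le nD^2$. □

### 3.2 Long links near the boundary

In this subsection and the next we assume (A1) and (A2). Set
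$$\varepsilon_0=\frac{r^2}{16},\qquad\eta=\frac{r^2}{128},\qquad\theta=\frac\eta n,\qquad\xi=\frac\theta6.$$
An agent is *active* if it is linked to an agent at distance greater than $\varepsilon_0$. A set of agents is *isolated* if it has no link to its complement.

Fix $s\in[0,1]$ and a set $U\subseteq\mathcal V$ with $\|x_i(0)\|^2\le s$ for all $i\in U$. Let $\zeta\le\infty$ be the first time at which $U$ is not isolated. Up to time $\zeta$, the convex hull of the opinions in $U$ can only shrink.

Call $a\in U$ *outer* at time $t$ if $\|x_a(t)\|^2>s-\eta$. Let $O(t)$ be the set of agents of $U$ within distance $\varepsilon_0$ of an outer agent. A time $t<\zeta$ is *critical* if $O(t)$ contains an active agent.

**Lemma 8.** *The number $N$ of critical times satisfies $\mathbb EN\le N_0:=\gamma^{-C\log(1/r)}$.*

**Proof.** For $j\in U$ define
$$f_j(y)=\|y\|^2+\langle x_j(0),y\rangle,\qquad F_j(t)=\max_{i\in U}f_j(x_i(t)).$$
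On the ball $\|y\|^2\le s$, the function $f_j$ is convex, $3$-Lipschitz and at most $2s$. In particular $F_j$ is nonincreasing up to time $\zeta$. Consider the $2n$ levels
$$h=2s-2\eta+m\theta,\qquad m=-1,0,\dots,2n-2.$$
The intervals $(h+\theta,h+2\theta]$ partition $(2s-2\eta,2s]$.

*Step 1: a supermartingale for each pair $(j,h)$.* Let
$$g=\max\{f_j-h,0\},\qquad\Phi(t)=\sum_{i\in U}g(x_i(t)),$$
and let $\sigma$ be the first time with $F_j\le h+2\theta$. Suppose $\sigma\le t<\zeta$, and put
$$G=\{i\in U:f_j(x_i(t))>2s-4\eta\}.$$
Only agents of $G$ contribute to $\Phi(t)$. For $i\in G$ we have $\langle x_j(0),x_i(t)\rangle>s-4\eta$, and hence $\|x_i(t)-x_j(0)\|^2<8\eta=r^2/16$. Any two members of $G$ are therefore within distance $r/2$.

Let $i\in U$. If $A_i(t)\not\subseteq G$, then convexity and $h+2\theta\ge2s-2\eta$ give
$$f_j(x_i(t+1))\le\Big(1-\frac1n\Big)(h+2\theta)+\frac{2s-4\eta}n\le h+2\theta-\frac{2\eta}n=h.$$
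So $g(x_i(t+1))=0$ in this case, which includes every $i\in U\setminus G$. If instead $A_i(t)\subseteq G$, then $A_i(t)=S_i(t)\cap G$, because the members of $G$ are within distance $r$ of one another. In both cases,
$$g(x_i(t+1))\le\bar g_i:=\frac1{|S_i(t)\cap G|}\sum_{l\in S_i(t)\cap G}g(x_l(t))\qquad\text{for }i\in G.\tag{4}$$
The confidence bounds do not appear on the right side. Since $G$ is $\mathcal F_t$-measurable, (A1) gives $\mathbb E[\sum_{i\in G}\bar g_i\mid\mathcal F_t]=\Phi(t)$.

Say that a *hit of type $(j,h)$* occurs at time $t\in[\sigma,\zeta)$ if some $a\in U$ with $g(x_a(t))\ge\theta/2$ accepts an agent at distance at least $\xi$. Then $a\in G$, and we claim that
$$g(x_a(t+1))\le\bar g_a-\frac{\xi^2}{2n}.$$
If the left side is zero, this follows from $\bar g_a\ge\theta/(2n)\ge\xi^2/(2n)$. Otherwise $A_a(t)=S_a(t)\cap G$, and it follows from (3) applied to $f_j-h$, since $f_j-h\le g$.

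Together with (4), this shows that on $\{\sigma\le t<\zeta\}$,
$$\mathbb E[\Phi(t+1)\mid\mathcal F_t]\le\Phi(t)-\frac{\xi^2}{2n}\,\mathbb P(\text{hit of type }(j,h)\text{ at }t\mid\mathcal F_t).$$
We have $\Phi\ge0$ and $\Phi(\sigma)\le2n\theta$. Summing over $t$, the expected number of hits of this type is at most $4n^2\theta/\xi^2=144n^3/\eta$. There are at most $2n^2$ types, so
$$\mathbb E\,\#\{\text{times at which a hit occurs}\}\le288\,n^5/\eta.\tag{5}$$

*Step 2: a critical time can be followed quickly by a hit.* Let $L=\lceil\log_2(2/r)\rceil+2$. We show that if $t$ is critical, then with conditional probability at least $\gamma^L$ the interval $[t,t+L)$ contains a hit or the time $\zeta$. By (A2), it suffices to specify at most $L$ successive private meetings, each determined by the past, that force a hit unless $\zeta$ intervenes.

Let $b\in U$ be active and within $\varepsilon_0$ of an outer agent $o$. The opinion $x_o(t)$ is a convex combination of the $x_j(0)$, $j\in U$. So some $j\in U$ satisfies
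$$\langle x_j(0),x_o(t)\rangle\ge\|x_o(t)\|^2>s-\eta,$$
and then $F_j(t)\ge f_j(x_o(t))>2s-2\eta$. Choose the level $h$ with $F_j(t)\in(h+\theta,h+2\theta]$, and let agent $a$ attain $F_j(t)$. For this type we have $\sigma\le t$, $g(x_a(t))>\theta$ and $a,o\in G$. Hence $\|x_a(t)-x_b(t)\|\le r/2+\varepsilon_0\le r$.

If $\|x_a(t)-x_b(t)\|\ge\xi$, a private meeting of $a$ and $b$ is a hit.

Otherwise, take an agent $b'$ linked to $b$ at distance greater than $\varepsilon_0$. It belongs to $U$ because $t<\zeta$. Let $b$ and $b'$ meet privately at time $t$, and let $q\in\{b,b'\}$ have the larger confidence bound. Agent $q$ moves to their midpoint, so
$$\varepsilon_0/2<\|x_q(t+1)-x_b(t)\|\le r_q/2.$$
Unless a hit occurs at time $t$, agent $a$ moves by less than $\xi$. Then $\|x_a(t+1)-x_b(t)\|<2\xi$, and therefore
$$g(x_a(t+1))>\theta-3\xi=\theta/2,\qquad\xi\le\|x_q(t+1)-x_a(t+1)\|\le r_q.$$

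Now let $q$ and $a$ meet privately at times $t+1,t+2,\dots$. While their distance exceeds $r_a$, agent $a$ stays in place and the distance is halved, remaining above $r/2\ge\xi$. After at most $L-2$ such meetings the distance lies in $[\xi,r_a]$. The next meeting is a hit.

*Step 3: counting.* Each hit, and the time $\zeta$, belongs to at most $L$ of the intervals $[t,t+L)$. Step 2 and (5) thus give
$$\gamma^L\,\mathbb EN\le L\,(288n^5/\eta+1).$$
The lemma follows from (2). □

### 3.3 From one shell to the whole ball

**Lemma 9.** *The expected number of times at which some agent is active is at most $B:=\gamma^{-CK_r}$.*

**Proof.** In the setting of Section 3.2, consider the expected number of times $t<\zeta$ at which $U$ contains an active agent. Let $\Psi(s)$ be its supremum over all admissible sets $U$, all initial states, and all interaction laws satisfying (A1) and (A2) with the given $n$ and $\gamma$. For $s<0$ the set $U$ must be empty, and we put $\Psi(s)=0$. We prove that
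$$\Psi(s)\le N_0+(n+1)(N_0+1)\,\Psi(s-\eta).\tag{6}$$

Let $t<\zeta$ be a noncritical time. For an outer agent $a$, let $G_a$ be the set of agents of $U$ within $\varepsilon_0$ of $a$. None of them is active. An agent linked to a member of $G_a$ lies in $U$ and is within $2\varepsilon_0\le r$ of $a$. Since $a$ is not active, that agent belongs to $G_a$. Thus every $G_a$ is isolated, and so is
$$I(t):=U\setminus O(t).$$
No member of $I(t)$ is outer at time $t$. By convexity, none is outer at time $t+1$.

We claim that $I(t)\subseteq I(t+1)$. An agent that is outer at time $t+1$ belongs to some $G_a$, so its new opinion is within $\varepsilon_0$ of $x_a(t)$. Every $l\in I(t)$ is neither outer nor linked to $a$, and hence
$$\langle x_a(t),x_a(t)-x_l(t)\rangle=\tfrac12\big(\|x_a(t)\|^2-\|x_l(t)\|^2+\|x_a(t)-x_l(t)\|^2\big)>\tfrac12r^2.$$
The left side is affine in $x_l(t)$, and $I(t)$ is isolated. So the same lower bound holds for $\langle x_a(t),x_a(t)-x_l(t+1)\rangle$. As $\|x_a(t)\|\le1$, we obtain $\|x_a(t)-x_l(t+1)\|>r^2/2>2\varepsilon_0$. Hence $l\notin O(t+1)$, which proves the claim.

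An *epoch* is a maximal interval of noncritical times before $\zeta$ on which $I(t)$ is constant. By the claim, there are at most $(n+1)(N+1)$ epochs. Whether an epoch begins at time $t$ is determined by $\mathcal F_t$. If one does, then $\|x_i(t)\|^2\le s-\eta$ on $I(t)$, and throughout the epoch the set $I(t)$ is isolated and contains every active agent of $U$.

The conditional law of the future given $\mathcal F_t$ again satisfies (A1) and (A2). Each epoch therefore contributes at most $\Psi(s-\eta)$ in conditional expectation. Adding the critical times and using Lemma 8 gives (6).

Iterating (6) yields
$$1+\Psi(1)\le\big[(n+1)(N_0+1)\big]^{\lfloor1/\eta\rfloor+1}\le\gamma^{-CK_r}.$$
Now take $U=\mathcal V$, for which $\zeta=\infty$. □

### 3.4 Two clusters near a confidence threshold

Two very tight clusters may lie almost exactly one confidence bound apart, so that a link appears very late. For the DW model with small weighting factors, this effect makes convergence arbitrarily slow (Chen et al., 2024). We show that independent contacts prevent it.

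Run the free dynamics of two disjoint sets $G,G'$, and fix $\rho>0$. Put
$$H(t)=\operatorname{conv}\{y_i(t)-y_j(t):i\in G,\ j\in G'\},\qquad Q(w)=\|w\|^2-\rho^2.$$
The pair is *decided* at time $t$ if $Q>0$ on all of $H(t)$, or $Q\le0$ on all of $H(t)$. The sets $H(t)$ are nested, so a decided pair stays decided.

**Lemma 10.** *Under (A1) and (A3), for every initial state and every $\rho$, the expected time until the pair is decided is at most $\gamma^{-C}$.*

**Proof.** Suppose that the pair is undecided at time $0$, and fix $w_0\in H(0)$. Consider the differences $v=y_j(t)-y_i(t)$ with $i,j$ both in $G$ or both in $G'$. Let $\Delta(t)$ be the largest value of $\|v\|$, and $\Lambda(t)$ the largest value of $|\langle w_0,v\rangle|$. Set $\omega=\Lambda(0)+\Delta(0)^2>0$. The identity
$$Q(w)-Q(w')=2\langle w_0,w-w'\rangle+\langle w+w'-2w_0,w-w'\rangle$$
shows that $\operatorname{osc}(t):=\max_{H(t)}Q-\min_{H(t)}Q$ is at most $4\Lambda(t)+8\Delta(0)\Delta(t)$. Since the pair is undecided, $|Q|\le8\omega$ on $H(0)$. Applying Lemma 7 to the opinions and to their inner products with $w_0$ gives
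$$\mathbb E\operatorname{osc}(t)\le8\omega\sqrt{2n}\,e^{-\gamma t/2}.\tag{7}$$
By Lemma 7, the sets $H(t)$ also shrink almost surely to a point. Let $Z$ be the value of $Q$ at that point. We show that $\mathbb E|Z|$ is not much smaller than $\omega$.

By linearity, the limit opinion of $G$ is $\sum_{l\in G}\pi_ly_l(1)$, where $\pi$ is a probability vector determined by $\mathcal E_1,\mathcal E_2,\dots$. By (A1) the expected mean opinion of $G$ is conserved, so $\mathbb E\pi_l=1/|G|\ge1/n$. Let $\pi'$ be the corresponding vector for time $2$, which is independent of $\mathcal E_1$. If $i\ne j$ in $G$ meet privately at time $1$, then $\pi_i,\pi_j\ge(\pi_i'+\pi_j')/2$. By Jensen's inequality, $\mathbb E[\pi_i\pi_j]\ge\gamma/n^2$.

Fix such $i,j$, and let $v=y_j(0)-y_i(0)$. For $a,b\in\{0,1\}$, let $Z_{ab}$ be the value of $Z$ after the following two replacements:

- $S_i(0)$ is replaced by $\{i\}$ if $a=0$, and by $\{i,j\}$ if $a=1$;
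- $S_j(0)$ is replaced by $\{j\}$ if $b=0$, and by $\{i,j\}$ if $b=1$.

By (A3), $\mathbb E|Z_{ab}|\le\mathbb E|Z|/\gamma$. Also $Z_{ab}=Q\big(w+(a\pi_i-b\pi_j)v/2\big)$ for a random $w\in H(0)$ that does not depend on $a,b$. Hence
$$Z_{10}+Z_{01}-Z_{00}-Z_{11}=\tfrac12\pi_i\pi_j\|v\|^2,\qquad Z_{10}-Z_{00}=\pi_i\langle w,v\rangle+\tfrac14\pi_i^2\|v\|^2.$$
Since $\|w-w_0\|\le2\Delta(0)$, the second identity gives $\pi_i|\langle w_0,v\rangle|\le|Z_{10}-Z_{00}|+3\pi_i\Delta(0)^2$. The same argument applies to $G'$. Taking expectations and maximizing over $i,j$, we get
$$\Delta(0)^2\le8n^2\gamma^{-2}\,\mathbb E|Z|,\qquad\Lambda(0)\le2n\gamma^{-1}\,\mathbb E|Z|+3\Delta(0)^2.$$
Thus $\mathbb E|Z|\ge2u\omega$ with $u=\gamma^2/(68n^2)$. As $|Z|\le8\omega$, it follows that $\mathbb P(|Z|>u\omega)\ge u/8$.

By (7), there is a time $t_0\le C\gamma^{-1}\log(n/\gamma)$, independent of the state, with $\mathbb P(\operatorname{osc}(t_0)>u\omega)\le u/16$. So with probability at least $u/16$ we have $\operatorname{osc}(t_0)<|Z|$, and then the pair is decided at time $t_0$. Repeating the argument every $t_0$ steps bounds the expected time by $16t_0/u$, which is at most $\gamma^{-C}$ by (2). □

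### 3.5 A slowly converging configuration

We now work in Example 1 or 2. Fix a unit vector $\mathbf e$. Two *closed-minded* agents, denoted $+$ and $-$, have bound $r$ and start at $\mathbf e$ and $-\mathbf e$. The other $n-2$ agents are *open-minded*: they have bound $2$ and start anywhere in the ball of radius $1/2$ about the origin.

For an open-minded agent $i$, let $W_{ij}=\mathbf 1\{j\in S_i\}/|S_i|$, and define
$$\alpha=1-\mathbb E\frac1{|S_i|},\qquad\kappa=\mathbb E\cosh\big(\lambda(W_{i+}-W_{i-})\big)-1,$$
where
$$\lambda=\frac\mu{64}+\log\min\Big\{n,\frac1p\Big\}\ \text{ in Example 1},\qquad\lambda=\frac{k\log n}8\ \text{ in Example 2}.$$
Appendix A shows that for $n\ge256$, and $k\le\sqrt n$ in Example 2,
$$\kappa\le32\alpha.\tag{8}$$

**Lemma 11.** *Assume (8), and set $\beta=3\cdot2^{-\lambda/1024}$ and $J=\lfloor\log_6\frac1{4r}\rfloor+1$. With probability at least $1-2nt\beta^J$, neither closed-minded agent has moved by time $t$.*

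**Proof.** Consider the linear system in which the closed-minded agents are fixed and the others average over all their contacts. Let $z_i(t)$ be the component along $\mathbf e$ of the opinion of $i$ in this system. It agrees with (1) up to and including the first time at which $|z_i|\ge1-r$ for some open-minded $i$. By symmetry and a union bound, it suffices to prove that
$$\mathbb P(z_i(t)\ge1-r)\le\beta^J\tag{9}$$
for every $t$ and every open-minded $i$.

We use the backward random walks familiar from models with stubborn agents (Acemoglu et al., 2013). Let $W^{(0)},W^{(1)},\dots$ be independent copies of $W$, and let $\nu_0$ be a probability vector on the open-minded agents. For open-minded $j$, put
$$\nu_{s+1}(j)=\sum_l\nu_s(l)W^{(s)}_{lj}.$$
The mass sent to $+$ or $-$ is absorbed. Let $m_s^\pm$ be the masses absorbed in the first $s$ steps, and let $|\nu_s|$ be the remaining mass. Define
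$$X_s=m_s^+-m_s^-,\qquad R=\sum_{s\ge0}\|\nu_s\|^2.$$

*Step 1: the tail of $R$.* Consider two walkers that start from $\nu_0$ and move independently given the matrices. Their joint position is a Markov chain, and $\mathbb ER$ is the expected number of times at which they occupy the same open-minded agent.

When together, they stay together with probability at most $\mathbb E\sum_jW_{ij}^2=1-\alpha$. When apart, they use independent rows, and each jumps to any given other agent with probability $\alpha'=\alpha/(n-1)$. They then meet at an open-minded agent with probability at most $2(1-\alpha)\alpha'+(n-4)\alpha'^2\le2\alpha'$, while one of them is absorbed with probability at least $2\alpha'$. So separated walkers meet again before absorption with probability at most $1/2$. It follows that $\mathbb ER\le2/\alpha$.

The same bound holds conditionally for the part of the sum from any stopping time onward. Apply Markov's inequality at the successive times at which the partial sums exceed $0,4/\alpha,8/\alpha,\dots$ (Khas'minskii's argument). This gives
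$$\mathbb P(R>4m/\alpha)\le2^{-m},\qquad m=0,1,\dots.\tag{10}$$

*Step 2: the tail of $X$.* Given the past, the increment $X_{s+1}-X_s=\sum_l\nu_s(l)(W^{(s)}_{l+}-W^{(s)}_{l-})$ is a sum of independent symmetric variables. For $a\in[0,1]$ we have $\cosh(az)-1\le a^2(\cosh z-1)$. Therefore
$$\exp\Big(\lambda X_s-\kappa\sum_{s'<s}\|\nu_{s'}\|^2\Big)$$
is a supermartingale. The maximal inequality, (8) and (10) give, for every $\nu_0$,
$$\mathbb P(X_s\ge1/4\text{ for some }s)\le e^{-\lambda/8}+\mathbb P(\kappa R>\lambda/8)\le\beta.\tag{11}$$

*Step 3: repetition on $J$ scales.* Let $\nu_0$ be the unit mass at $i$, and let the first $t$ matrices be those of the times $t-1,\dots,0$. Then $z_i(t)=X_t+\sum_j\nu_t(j)z_j(0)$, and so
$$1-z_i(t)\ge2m_t^-+|\nu_t|/2.$$
On the event in (9) we thus have $m_t^-\le r/2$ and $|\nu_t|\le2r$.

Let $s_0=0$, and let $s_l$ be the first time after $s_{l-1}$ at which the remaining mass is at most $|\nu_{s_{l-1}}|/2$. One step retains at least a third of the mass, because every agent belongs to its own contact set. Hence $|\nu_{s_{l-1}}|\ge6^{-(l-1)}\ge4r$ for $1\le l\le J$, whenever $s_{l-1}$ is finite. On the event in (9), it follows by induction that $s_l\le t$ and
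$$X_{s_l}-X_{s_{l-1}}\ge\tfrac12|\nu_{s_{l-1}}|-2m_t^-\ge\tfrac14|\nu_{s_{l-1}}|,\qquad l=1,\dots,J.$$
Apply the strong Markov property at $s_{l-1}$, and (11) to the normalized vector $\nu_{s_{l-1}}/|\nu_{s_{l-1}}|$. Each of these $J$ increases of $X$ has conditional probability at most $\beta$. This proves (9). □

### 3.6 Final proofs

**Proof of Theorem 3.** A *quiet period* is a maximal interval of times with no active agent. By Lemma 9, the expected number of quiet periods is at most $B+1$. Whether one begins at time $t$ is determined by $\mathcal F_t$.

At a quiet time, being linked is an equivalence relation, since $2\varepsilon_0\le r$. Call its classes clusters. In the next step each cluster follows its free dynamics. After that step, members of one cluster are within $\varepsilon_0$, and members of different clusters are more than $r-2\varepsilon_0>\varepsilon_0$ apart. So if the next time is quiet, it has the same clusters. Throughout a quiet period, the system therefore agrees with the free dynamics of a fixed partition.

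(i) By Lemma 7, after $m$ steps of these free dynamics the largest squared cluster diameter has conditional mean at most $n^2e^{-\gamma m}$. The conditional expected number of times in one quiet period with $\ell(t)>\varepsilon$ is thus at most
$$\sum_{m\ge0}\min\{1,n^2\varepsilon^{-2}e^{-\gamma m}\}\le C\gamma^{-1}\log(n/\varepsilon).$$
Summing over the quiet periods, adding the remaining times and using (2) gives the stated bound. In the same way,
$$\mathbb E\sum_t\ell(t)\le2B+(B+1)\sum_{m\ge0}ne^{-\gamma m/2}<\infty.$$
Since $\|x_i(t+1)-x_i(t)\|\le\ell(t)$, the opinions converge almost surely.

(ii) At the start of a quiet period, apply Lemma 10 to every pair of clusters $G,G'$, with $\rho=\max_{i\in G\cup G'}r_i$. All pairs are decided after a conditional expected time of at most $n^2\gamma^{-C}$.

Suppose that the quiet period still lasts at that time. No pair can have $Q\le0$ on $H$, since an agent with bound $\rho$ would then be linked to the other cluster. So the state is settled. As $\tau$ is the number of unsettled times,
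$$\mathbb E\tau\le M_0:=B+(B+1)n^2\gamma^{-C}\le\gamma^{-CK_r}.$$
After time $\tau$, each cluster converges to a point of its convex hull by Lemma 7. This gives the description of $x^*$.

The bound on $\mathbb E\tau$ holds from every state and every starting time. Hence $\mathbb P(\tau>m\lceil2M_0\rceil)\le2^{-m}$. Applying Lemma 7 from time $\lfloor t/2\rfloor$, and using $M_0\ge1/\gamma$, we obtain
$$\sum_i\mathbb E\|x_i(t)-x_i^*\|^2\le4n\,\mathbb P(\tau>\lfloor t/2\rfloor)+n^2e^{-\gamma t/2}\le4n\cdot Cn\,e^{-t/(CM_0)}.$$
The left side is also at most $4n$. Now use $\min\{1,y\}\le y^a$ with $a=1/\log_2(Cn)\le1$. This gives the bound $8ne^{-t/M}$ with $M=CM_0\log_2(Cn)$, which is at most $\gamma^{-CK_r}$ after enlarging $C$. □

**Proof of Theorem 1.** We have $\log(1/\gamma)\le2(\mu+\log(1/p))$ in Example 1, and $\log(1/\gamma)=2k\log n$ in Example 2. The upper bounds thus follow from Theorem 3(ii).

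For the lower bounds, first take the configuration of Section 3.5. An open-minded agent is linked to everyone, so a settled state has a single cluster. The state is therefore unsettled as long as the closed-minded agents have not moved. Lemma 11 gives $\mathbb P(\tau>\beta^{-J}/(4n))\ge1/2$, and hence $T\ge\beta^{-J}/(8n)$.

Since $np+\log(1/p)\ge\log n$, we have $\lambda\ge(\mu+\log n)/128$ in Example 1. In both examples, then, $\beta\le e^{-c\lambda}$ for $n\ge n_0$. Also $J\ge\frac12\log_6(1/r)$. Consequently,
$$\log T\ge c\lambda\log(1/r)-\log(8n).\tag{12}$$

Next take a second configuration. Agent $1$ has bound $1/2$ and starts at $\mathbf e/2$. Agent $2$ starts at $\mathbf e$, the others start at $-\mathbf e$, and all of these have bound $r$. This state is unsettled, and it does not change until $(1,2)\in\mathcal E_t$. Thus
$$T\ge1/p\ \text{ in Example 1},\qquad T\ge n/k\ge\sqrt n\ \text{ in Example 2}.\tag{13}$$

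If $T\ge\sqrt n$, then $\log(8n)\le4\log T$. Otherwise, (13) shows that we are in Example 1 with $p>n^{-1/2}$. Then $\lambda\ge\sqrt n/64$, and for $n\ge n_0$ the term $\log(8n)$ is at most half of the first term on the right of (12). In either case,
$$\log T\ge c\lambda\log(1/r)$$
with a smaller $c$. This is the lower bound in (ii). Averaging it with $\log T\ge\log(1/p)$ gives the lower bound in (i). □

**Remark 12.** The lower bounds also apply to mean-square convergence. In the first configuration the limit is a consensus, so $\sum_i\|x_i(t)-x_i^*\|^2\ge2$ until a closed-minded agent moves. In the second, agents $1$ and $2$ have a common limit, so this sum is at least $1/8$ until agent $1$ moves. The worst-case mean-square error therefore stays at least $1/16$ for a time that obeys the lower bounds of Theorem 1, with adjusted constants.

## 4 Conclusions

For a fixed lower bound on the confidence bounds, the heterogeneous BC dynamics converges in polynomial time, in every dimension, under Erdős–Rényi interactions with $n^{-O(1)}\le p\le O(\log n/n)$. The same holds with a bounded number of contacts drawn with replacement. Denser interactions can be exponentially slower. The reason is that an open-minded agent must come close to a closed-minded one in order to influence it, and a large sample of other opinions keeps pulling it back.

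Three questions remain. First, the exponents in Theorem 1 do not match in their dependence on $r$, which lies between $\log(1/r)$ and $r^{-2}\log(1/r)$. Second, Corollary 2 confines the best probability to a range but does not identify it within that range. Third, independent edges with pair-dependent probabilities generally violate (A1), and we do not know whether Theorem 3 holds for them.

## Appendix A. The proof of inequality (8)

*Example 1.* Let $Y$ be binomial with parameters $n-3$ and $p$. From $\log\frac1{1-p}\le\frac p{1-p}$ we get
$$\frac\mu{np}\le1+\log\frac1{1-p}.\tag{14}$$

We first check that $\mathbb P(Y<np/4)\le e^{-\mu/64}$. If $p\le15/16$, then $\mu\le4np$ by (14), and the Chernoff bound gives $\mathbb P(Y<np/4)\le e^{-np/16}$. If $p>15/16$, the event requires at least $n/2$ failures. Its probability is then at most $2^n(1-p)^{n/2}\le(1-p)^{n/4}=e^{-\mu/4}$.

Splitting according to this event and using (14),
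$$\mathbb E\exp\Big(\frac{\mu}{64(2+Y)}\Big)\le e^{\mu/(np)}+1\le\frac{e+1}{1-p}.$$
The difference $W_{i+}-W_{i-}$ is nonzero only when exactly one closed-minded agent is contacted. In that case $|S_i|$ has the law of $2+Y$. Hence
$$\kappa\le2p(1-p)\,\mathbb Ee^{\lambda/(2+Y)}\le2(e+1)\,p\min\{n,1/p\}\le8\min\{np,1\}.$$
On the other hand, $\alpha\ge\frac12\big(1-(1-p)^{n-1}\big)\ge\frac14\min\{np,1\}$. This proves (8).

*Example 2.* If $|S_i|\le k/2$, then at least $k/2$ of the draws return $i$ or an agent drawn before. Each draw does so with conditional probability at most $k/n\le n^{-1/2}$. For $n\ge256$, therefore,
$$\mathbb P(|S_i|\le k/2)\le2^kn^{-k/4}\le n^{-k/8}=e^{-\lambda}.$$
Outside this event we have $|W_{i+}-W_{i-}|\le2/k$. Moreover, this difference is nonzero with probability at most $2k/n$. Thus
$$\kappa\le1+\frac{2k}n\,n^{1/4}\le3.$$
Since $\alpha\ge\frac12(1-1/n)\ge\frac13$, inequality (8) follows. □

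## References

Acemoglu, D., Como, G., Fagnani, F., and Ozdaglar, A. (2013). Opinion fluctuations and disagreement in social networks. *Mathematics of Operations Research*, 38(1).

Berenbrink, P., Hoefer, M., Kaaser, D., Lenzner, P., Rau, M., and Schmand, D. (2022). Asynchronous opinion dynamics in social networks. arXiv:2201.12923.

Bhattacharyya, A., Braverman, M., Chazelle, B., and Nguyen, H. L. (2013). On the convergence of the Hegselmann–Krause system. *Innovations in Theoretical Computer Science*. arXiv:1211.1909.

Boyd, S., Ghosh, A., Prabhakar, B., and Shah, D. (2006). Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6).

Chen, G., Su, W., Mei, W., and Bullo, F. (2020). Convergence properties of the heterogeneous Deffuant–Weisbuch model. *Automatica*, 114. arXiv:1901.02092.

Chen, G., Su, W., Mei, W., and Bullo, F. (2024). Convergence of the heterogeneous Deffuant–Weisbuch model: A complete proof and some extensions. arXiv:2409.01593.

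Cheng, J., Chen, G., Mei, W., and Bullo, F. (2024). Multidimensional opinion dynamics with heterogeneous bounded confidences and random interactions. arXiv:2412.02710.

Deffuant, G., Neau, D., Amblard, F., and Weisbuch, G. (2000). Mixing beliefs among interacting agents. *Advances in Complex Systems*, 3.

Etesami, S. R., and Başar, T. (2015). Game-theoretic analysis of the Hegselmann–Krause model for opinion dynamics in finite dimensions. *IEEE Transactions on Automatic Control*, 60(7).

Etesami, S. R., and Touri, B. (2026). Heterogeneous Hegselmann–Krause dynamics need not converge. arXiv:2610.20783.

Fotakis, D., Palyvos-Giannas, D., and Skoulakis, S. (2016). Opinion dynamics with local interactions. *International Joint Conference on Artificial Intelligence*.

Hegselmann, R., and Krause, U. (2002). Opinion dynamics and bounded confidence: Models, analysis and simulation. *Journal of Artificial Societies and Social Simulation*, 5(3).

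Martinsson, A. (2016). An improved energy argument for the Hegselmann–Krause model. *Journal of Difference Equations and Applications*, 22(4).

Touri, B., and Langbort, C. (2014). On endogenous random consensus and averaging dynamics. *IEEE Transactions on Control of Network Systems*, 1(3). arXiv:1401.3217.
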